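\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}

\newcommand{\rsh}{\mathsf{RSH}}
\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Random Separating Hyperplanes by Translating Half a Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Random Separating Hyperplane Theorem ($\rsh$) of Bhattacharyya, Kannan and Kumar concerns a polytope in $\R^d$ with $k$ vertices and diameter $1$, and a point at distance at least $\delta$ from it. It says that a random direction separates the two, with margin $\Omega(\delta/\sqrt d)$, with probability at least $k^{-O(1/\delta^2)}$. We give a short proof by comparing volumes. Remove $k$ small caps from half of the unit ball and translate what is left. The result consists of separating directions, and by Pythagoras' theorem it lies in a ball about the origin that is not much larger. The proof is self-contained, uses no Gaussian tail estimates and no independence, and improves the constants in both the margin and the probability.
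\end{abstract}

\section{Introduction}

A point outside a closed convex set can always be cut off from it by a hyperplane. Bhattacharyya, Kannan and Kumar~\cite{BKK} showed that if the set is a polytope with few vertices and the point is not too close to it, then the direction of such a hyperplane can be guessed at random. This is their Random Separating Hyperplane Theorem ($\rsh$), on which they base a reduction from separation oracles to optimization oracles and algorithms for learning latent polytopes.

The contribution of this note is a simpler proof of $\rsh$, for the full range of its parameters. We do not revisit the applications.

\subsection{The Random Separating Hyperplane Theorem}

Let $K$ be a polytope with $k$ vertices and diameter $\Delta$. Let $a$ be a point at distance at least $\delta\Delta$ from $K$, where $0<\delta\le1$, and let $u$ be a standard Gaussian vector in an $m$-dimensional subspace containing $K$ and $a$. The precise form of $\rsh$ in~\cite[Theorem~4.1]{BKK} is
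\begin{equation}\label{eq:bkk}
\prob\left[u\cdot a-\max_{y\in K}u\cdot y\ \ge\ |u|\,\delta\Delta\,
\frac{\sqrt{\log k}}{\sqrt{\log k}+4\delta\sqrt m}\right]\ \ge\ \frac1{40}\,k^{-10/\delta^2}.
\end{equation}
Theorem~\ref{thm:rsh} below is this inequality with the constants $4$, $40$, $10$ improved to $1$, $4$, $9$. It implies~\eqref{eq:bkk} whether $\log$ is taken to base $e$ or base $2$. It also implies the margin $|u|\delta\Delta/(10\sqrt m)$ of the informal version~\cite[Theorem~1.1]{BKK}.

\subsection{From Gaussian Tails to Volumes}

The vectors $u$ satisfying the event in~\eqref{eq:bkk} form a cone $C$. The probability of the event is therefore the fraction that $C$ occupies of any ball centered at the origin, and it is enough to exhibit one large subset of $C$ inside a small ball.

Let $w$ be the unit vector pointing to $a$ from the nearest point of $K$. Suppose for the moment that $m$ is large, and translate the unit ball by $tw$, with $t$ of order $\sqrt{\ln k}/(\delta\sqrt m)$. Apart from one small cap for each vertex, the translated ball lies in $C$. However, it reaches distance $1+t$ from the origin. Comparing volumes then loses a factor $(1+t)^m$, which is unbounded in $m$.

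The remedy is to translate only the rear half of the ball, where $x\cdot w\le 0$. This half stays within distance $\sqrt{1+t^2}$ of the origin. The loss drops to $(1+t^2)^{m/2}\le e^{mt^2/2}=k^{O(1/\delta^2)}$, which is the required bound.

\subsection{Related Work}

The only earlier proof of~\eqref{eq:bkk} that we know is that of~\cite{BKK}. It splits the Gaussian vector into independent parts, $u=\lambda w+z$, and intersects $k+2$ events. These are controlled by three different estimates: concentration of $|z|$, an upper bound on Gaussian tails at each vertex, and a lower bound on the Gaussian tail of $\lambda$. We keep two ideas from that proof, the direction $w$ and a union bound over the vertices. The splitting, the independence, the concentration of the norm and the lower bound on the tail are all replaced by the translation of a half-ball. The upper bound on tails is replaced by the elementary Fact~\ref{fact:cap}. The volume argument also reaches the margin stated in~\eqref{eq:bkk} directly, whereas the last step of the proof in the arXiv version of~\cite{BKK} gives $3\sqrt{\ln k}$ in place of $\sqrt{\ln k}$ in the denominator.

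The tools we use are classical. Bounding a cap by enclosing it in a smaller ball is explained by Ball~\cite[Lemma~2.2]{Ball}. The form in Fact~\ref{fact:cap} is used, together with a union bound, by Gorban and Tyukin~\cite{GT} to separate random points from one another. Placing a whole translated ball inside the cone of separating directions is standard in learning with a margin (see, e.g., Patel and Vempala~\cite[Section~1.2]{PV}), and gives a bound exponentially small in the dimension. Our translation can be seen as an elementary counterpart of the Cameron--Martin shift of a Gaussian measure. Finally, Dirksen, Genzel, Jacques and Stollenwerk~\cite{DGJS} bound from below the probability that a random affine hyperplane separates two sets, in their study of random neural networks.

\section{Preliminaries}

We write $|x|$ for the Euclidean norm and $\dist(a,K)$ for the distance from $a$ to $K$. We work in a subspace $V\subseteq\R^d$ of dimension $m\ge1$, with closed unit ball $B$. Volume in $V$ is normalized by $\vol(B)=1$, so a ball of radius $R$ has volume $R^m$.

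A standard Gaussian vector $u$ in $V$ and a uniform point of the ball $RB$ both have uniformly distributed directions. Hence, for a closed cone $C\subseteq V$ with apex at the origin and any $R>0$,
\begin{equation}\label{eq:cone}
\prob[u\in C]=\vol(C\cap RB)/R^m .
\end{equation}

\begin{fact}\label{fact:cap}
For $v\in V\setminus\{0\}$ and $s\ge0$, the cap $\{x\in B: x\cdot v>s\}$ has volume at most $\frac12e^{-ms^2/(2|v|^2)}$.
\end{fact}

\begin{proof}
After scaling $v$ and $s$, we may assume that $|v|=1$. If $s\ge1$, the cap is empty. Otherwise each of its points satisfies $|x-sv|^2=|x|^2-2s\,x\cdot v+s^2\le1-s^2$ and $(x-sv)\cdot v>0$. So the cap lies in half of a ball of radius $\sqrt{1-s^2}$, and its volume is at most $\frac12(1-s^2)^{m/2}\le\frac12e^{-ms^2/2}$.
\end{proof}

Section~\ref{sec:rsh} proves the theorem from~\eqref{eq:cone} and Fact~\ref{fact:cap}. Section~\ref{sec:open} and the Appendix, which the proof does not use, discuss how tight it is.

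\section{Proof of the Random Separating Hyperplane Theorem}\label{sec:rsh}

\begin{theorem}\label{thm:rsh}
Let $K\subseteq\R^d$ be a polytope with $k$ vertices and diameter $\Delta$, let $\delta\in(0,1]$, and let $a\in\R^d$ satisfy $\dist(a,K)\ge\delta\Delta$. If $u$ is a standard Gaussian vector in an $m$-dimensional subspace $V\supseteq K\cup\{a\}$, then
\[
\prob\left[u\cdot a-\max_{y\in K}u\cdot y\ \ge\ |u|\,\delta\Delta\,
\frac{\sqrt{\ln k}}{\sqrt{\ln k}+\delta\sqrt m}\right]\ \ge\ \frac14\,k^{-9/\delta^2}.
\]
\end{theorem}

\begin{proof}
If $k=1$, then $\Delta=0$ and the event contains a half-space through the origin. So let $k\ge2$, and put $q=\sqrt{\ln k}/(\delta\sqrt m)$. In terms of the vertices $\zeta_1,\dots,\zeta_k$ of $K$, the event is the cone
\[
C=\Bigl\{u\in V:\ u\cdot(a-\zeta_\ell)\ge\frac{q}{1+q}\,\delta\Delta\,|u|\ \text{ for all }\ell\Bigr\}.
\]

Let $b$ be the point of $K$ nearest to $a$, and set $w=(a-b)/|a-b|$ and $h_\ell=w\cdot(a-\zeta_\ell)$. Moving from $b$ towards $\zeta_\ell$ cannot decrease the distance to $a$, so $w\cdot(b-\zeta_\ell)\ge0$. Also, $a-\zeta_\ell$ and $b-\zeta_\ell$ have the same component orthogonal to $w$, and its length is at most $\Delta$. Thus
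\begin{equation}\label{eq:h}
h_\ell\ge|a-b|\ge\delta\Delta,\qquad
|a-\zeta_\ell|^2\le h_\ell^2+\Delta^2\le 2h_\ell^2/\delta^2 .
\end{equation}

Remove one cap for each vertex from the rear half of $B$, leaving
\[
G=\{x\in B:\ x\cdot w\le0,\ \ x\cdot(\zeta_\ell-a)\le3qh_\ell\ \text{ for all }\ell\}.
\]
By Fact~\ref{fact:cap} and~\eqref{eq:h}, each cap has volume at most $\frac12e^{-9mq^2\delta^2/4}=\frac12k^{-9/4}$. Hence $\vol(G)\ge\frac12-\frac12k^{-5/4}\ge\frac14$.

Now translate $G$ by $tw$, where $t=4q+3q^2$. For $x\in G$, the point $p=x+tw$ satisfies
\[
p\cdot(a-\zeta_\ell)\ge(t-3q)h_\ell\ge q(1+3q)\,\delta\Delta
\qquad\text{and}\qquad
|p|\le1+t=(1+q)(1+3q),
\]
so $p\in C$. Moreover, since $x\cdot w\le0$,
\[
|p|^2\le1+t^2=(1+9q^2)^2-2q^2(1-6q)^2\le(1+9q^2)^2 .
\]
Therefore $G+tw\subseteq C\cap(1+9q^2)B$, and~\eqref{eq:cone} gives
\[
\prob[u\in C]\ \ge\ \frac{\vol(G)}{(1+9q^2)^m}\ \ge\ \frac14\,e^{-9mq^2}\ =\ \frac14\,k^{-9/\delta^2}.\qedhere
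\]
\end{proof}

\section{Open Problems}\label{sec:open}

The first question in~\cite[Section~9]{BKK} is whether the success probability can have a better dependence on $1/\delta$. The example in the Appendix shows that an exponent of order $1/\delta^2$ is necessary, even for margin zero. We have not determined the best constant in the exponent, nor the exact trade-off between margin and probability for given $k$, $m$ and $\delta$.

\appendix
\section*{Appendix}
\subsection*{A. An Example}

Fix $\delta\in(0,1]$, and let $e_0,\dots,e_n$ be the standard basis of $V=\R^{n+1}$. Let $K$ be the convex hull of $\pm e_1/2,\dots,\pm e_n/2$, and let $a=\delta e_0$. Then $k=2n$, $\Delta=1$ and $\dist(a,K)=\delta$.

The inequality $u\cdot a\ge\max_{y\in K}u\cdot y$ says that $|u_i|\le2\delta u_0$ for all $i\ge1$. It forces one of two events.
\begin{itemize}
\item $u_0>\sqrt{\ln n}/(2\delta)$. A standard normal variable exceeds $s\ge0$ with probability at most $e^{-s^2/2}$, so this event has probability at most $n^{-1/(8\delta^2)}$.
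\item $|u_i|\le\sqrt{\ln n}$ for all $i\ge1$. On the interval $[\sqrt{\ln n},\sqrt{\ln n}+1]$ the normal density is at least $n^{-1/2-o(1)}$, so this event has probability at most $(1-n^{-1/2-o(1)})^n\le\exp(-n^{1/2-o(1)})$.
\end{itemize}
For all sufficiently large $n$, a random direction therefore separates $a$ from $K$ with probability at most $k^{-1/(9\delta^2)}$.

\end{document}
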